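# A SHARP HORIZON THRESHOLD FOR TERMINAL CONSTRAINTS IN SAMPLED MEAN-FIELD CONTROL AND GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the mean-field model of adversarial reinforcement learning, each player must bring every input to a target set with a single control. This paper asks how long the horizon must be before this is possible on $N$ samples. For $d$-dimensional data, a $k$-dimensional target with $k<d$, and bounded $\Lambda$-Lipschitz dynamics, the answer is
$$\Lambda t_f=\max\Big\{\frac1{2d},\ \frac1k-\frac1d\Big\}\log N+\mathcal O(\sqrt{\log N}).$$
No architecture is faster, and sufficiently wide ReLU blocks attain this horizon. The two terms come from a topological obstruction and a volume obstruction, which exchange dominance at $k=2d/3$. Sharp thresholds are also found for unbounded dynamics and for discrete residual networks. Finally, we bound the violation of the constraint on unseen inputs. For $k\ge 2d/3$ we determine every possible decay exponent. In that range, every strategy that is feasible at the threshold has violation $N^{-1/(2d)+o(1)}$.

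## 1 INTRODUCTION

E et al. (2019) describe the training of a residual network as a control problem in which all inputs share one control and the horizon represents depth. Anonymous (n.d.) extends this description to adversarial reinforcement learning and adds terminal constraints $g(x(t_f))=0$. The optimality conditions obtained there presuppose a strategy that satisfies the constraints.

If the data have larger dimension than the target, the mean-field problem has no such strategy, because a flow is a homeomorphism. The sampled problem can nevertheless be feasible for every $N$. Feasibility must therefore be lost at some rate as $N$ grows. We determine that rate and prove four results.

(i) The feasibility threshold is $\kappa\log N/\Lambda$ to leading order, with $\kappa=\max\{1/(2d),\,1/k-1/d\}$. The constant $\kappa$ involves neither the state dimension nor the number of parameters.

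(ii) Without a bound on the speed, the term $1/k-1/d$ is halved for affine targets. Boundedness thus affects the constant exactly when $k<2d/3$.

(iii) For discrete residual networks we find the sharp number of layers. The transition between the obstructions then depends on $\Lambda$.

(iv) Above the threshold, exact feasibility on the sample is compatible with the best possible decay of the violation on unseen inputs. For $k\ge 2d/3$, overfitting becomes possible at a second threshold, $\log N/(d\Lambda)$.

Earlier work on simultaneous control steers finitely many inputs to prescribed endpoints with particular architectures (Ruiz-Balet and Zuazua, 2023; Álvarez-López et al., 2024; 2026; Liu et al., 2026). Cheng et al. (2026) identify the minimal time for approximating a prescribed diffeomorphism with a geodesic distance. Dupont et al. (2019) point out qualitative topological obstructions for flows. In our problem the endpoints are free within the target, and choosing them is much of the difficulty.

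Our lower bounds adapt volume and topological arguments from the theory of low-dimensional metric embeddings (Matoušek, 1990; Bădoiu et al., 2005). The main new work is a flow that attains the larger of the two bounds for every pair $(d,k)$. We know of no earlier determination of this threshold.

## 2 PRELIMINARIES

One player has state equation and target
$$\dot x=f(x,\theta(t)),\qquad x(0)=x_0\in\mathbb R^n,\qquad \mathcal S=\{x: g(x)=0\}. \tag{1}$$
Here $f$ is continuous, and strategies $\theta$ are piecewise continuous. Write $\varphi^\theta$ for the map $x_0\mapsto x(t_f)$. Norms are Euclidean unless marked otherwise. Let $\mathcal F(B,\Lambda)$ be the set of $\Lambda$-Lipschitz fields on $\mathbb R^n$ that are bounded by $B$.

Fix $1\le k<d\le n$, and put $Q=[0,1]^d$ and $q=d-k$. We use the following assumptions.

- **(A1)** $f(\cdot,\theta)\in\mathcal F(B,\Lambda)$ for every parameter $\theta$.
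- **(A2)** $\mathcal S$ has dimension $k$. It is an affine subspace or a nonempty smooth compact submanifold without boundary.
- **(A3)** The input law $\mu$ is that of $\iota(U)$. Here $\iota$ smoothly embeds into $\mathbb R^n$ a closed ball of $\mathbb R^d$ containing $Q$, and $U$ has a density on $Q$ bounded above and below by positive constants.

Let $x_i=\iota(U_i)$, $i\le N$, be independent samples. A strategy is *feasible* if $\varphi^\theta(x_i)\in\mathcal S$ for all $i$.

Upper bounds need some expressivity, since $f\equiv0$ satisfies (A1).

**Definition 2.1** *The architecture $f$ is* full *if the fields $f(\cdot,\theta)$ are dense in $\mathcal F(B,\Lambda)$ for locally uniform convergence.*

For example, the ReLU networks of arbitrary width that belong to $\mathcal F(B,\Lambda)$ form a full architecture. To approximate a given field, multiply it by $1-\delta$, cut it off slowly, mollify it, and interpolate on a fine regular triangulation. The result is piecewise affine, and hence is a ReLU network whose depth depends only on $n$ (Arora et al., 2018).

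Constants $c,C>0$ may depend on $n,B,\Lambda,\mu,\mathcal S$, but not on $f$, $N$ or $t_f$. *With high probability* means that, for all large $N$, the statement holds on an event of probability at least $1-1/N$ that depends only on the samples.

## 3 FEASIBILITY THRESHOLD OF THE SAMPLED PROBLEM

Put
$$\kappa=\max\Big\{\frac1{2d},\ \frac1k-\frac1d\Big\}.$$

**Theorem 3.1** *Under (A1)–(A3), the following hold with high probability.*

*i) No strategy is feasible if $\Lambda t_f\le\kappa\log N-C\log\log N$.*

*ii) If $f$ is full, a piecewise constant feasible strategy exists whenever $\Lambda t_f\ge\kappa\log N+C\sqrt{\log N}$.*

For full-dimensional data and $p=n-k$ scalar constraints, we get $\kappa=1/(2n)$ throughout $1\le p\le n/3$. To leading order, imposing $\lfloor n/3\rfloor$ constraints takes no longer than imposing one. Beyond that point, $\kappa=p/(n(n-p))$.

In the game of Anonymous (n.d.), the players have separate dynamics and separate targets. Applying Theorem 3.1 to each player gives the following.

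**Corollary 3.2** *Suppose that both players satisfy (A1)–(A3) and have full architectures, with constants $(\kappa_1,\Lambda_1)$ and $(\kappa_2,\Lambda_2)$. For large $N$, with probability at least $1-2/N$, the infimum of the horizons at which the sampled game has a feasible pair of strategies is*
$$\max\{\kappa_1/\Lambda_1,\ \kappa_2/\Lambda_2\}\log N+\mathcal O(\sqrt{\log N}).$$

**Comparison with existing works.** Bounding time from below by the logarithm of a distortion is standard; see, for example, Liu et al. (2026). Bădoiu et al. (2005) use the Borsuk–Ulam theorem to bound the distortion of planar embeddings of dense subsets of a sphere, and our term $1/(2d)$ has the same origin. Part ii) is related to exponential mixing by Lipschitz flows (Alberti et al., 2019; Elgindi et al., 2023). An unspecified exponential rate would give only the order $\log N$. To obtain $\kappa$, the flow must stretch at asymptotically the best rate that its Lipschitz constant and speed bound allow. It must also place every sample exactly on the target.

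**Proof sketch.** For i), a continuous map from a $d$-cube to a $k$-manifold identifies two distant points, and separated samples must fit into a limited part of $\mathcal S$. For ii), we construct a $k$-dimensional graph that passes near every point of the cube and can be flattened in time about $\kappa\log N/\Lambda$. Local motions first put all samples on this graph, in time $\mathcal O(\log\log N)$. The proofs are in Appendices A–C.

## 4 THRESHOLDS FOR OTHER DYNAMICS

### 4.1 Unbounded speed

**Theorem 4.1** *Assume (A1)–(A3) with $B=\infty$ and $\mathcal S$ affine. Put*
$$\kappa_\infty=\frac12\max\Big\{\frac1d,\ \frac1k-\frac1d\Big\}.$$
*With high probability, no strategy is feasible if $\Lambda t_f\le\kappa_\infty\log N-C\log\log N$, and every full architecture has a feasible strategy if $\Lambda t_f\ge\kappa_\infty\log N+C\log\log N$.*

An unbounded field can spread the samples over an exponentially large part of the target. This weakens the volume obstruction and leaves the topological one unchanged.

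### 4.2 Discrete residual networks

Consider now $K$ layers $x(j+1)=x(j)+f(x(j),\theta(j))$.

**Theorem 4.2** *Assume (A1)–(A3) with $\Lambda<1$. Put $\alpha_+=\log(1+\Lambda)$, $\alpha_-=-\log(1-\Lambda)$ and*
$$\kappa_\Lambda=\max\Big\{\frac1{d(\alpha_++\alpha_-)},\ \frac1{\alpha_-}\Big(\frac1k-\frac1d\Big)\Big\}.$$
*With high probability, no network with $K\le\kappa_\Lambda\log N-C\log\log N$ is feasible. If all blocks in $\mathcal F(B,\Lambda)$ are available, then on the same event a feasible network exists for every $K\ge\kappa_\Lambda\log N+C\sqrt{\log N}$.*

**Comparison with existing works.** These are the invertible residual networks of Behrmann et al. (2019), who record the bi-Lipschitz bounds $1\pm\Lambda$ for one layer. Theorem 4.2 gives the exact leading number of such layers needed to reduce the dimension of a sample.

**Proof sketch.** Both theorems reuse the argument for Theorem 3.1 with different rates of expansion and contraction. See Appendix D.

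## 5 GENERALIZATION OF THE TERMINAL CONSTRAINT

Define the violation of a strategy by
$$V(\theta)=\max_{x\in\operatorname{supp}\mu}\operatorname{dist}(\varphi^\theta(x),\mathcal S).$$

**Theorem 5.1** *Assume (A1)–(A3), and let $\Delta=C\sqrt{\log N}$ with $C$ sufficiently large. The following hold with high probability.*

*i) Every feasible strategy satisfies*
$$c\,e^{-\Lambda t_f}\le V(\theta)\le C\,e^{\Lambda t_f}\Big(\frac{\log N}N\Big)^{1/d}. \tag{2}$$
*The left inequality holds for all strategies, feasible or not.*

*ii) If $f$ is full and $\Lambda t_f\ge\kappa\log N+\Delta$, some feasible strategy has $V(\theta)\le e^{-\Lambda t_f+\Delta}$.*

*iii) Suppose that $f$ is full and $k\ge2d/3$. For every $h\le1$ with*
$$e^{-\Lambda t_f+\Delta}\le h\le e^{\Lambda t_f-\Delta}N^{-1/d},$$
*some feasible strategy satisfies*
$$V(\theta)\le h,\qquad \mu\{x:\operatorname{dist}(\varphi^\theta(x),\mathcal S)\ge he^{-\Delta}\}\ge\tfrac12 .$$

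In the setting of iii), let $\Lambda t_f=\tau\log N$ with $\tau>1/(2d)$. The exponents $\sigma$ for which feasible strategies can have $V=N^{-\sigma+o(1)}$ are exactly those in
$$\big[\max\{0,\,1/d-\tau\},\ \tau\big].$$
Negative exponents are excluded because $V\le C+Bt_f$. The interval shrinks to a point at the feasibility threshold. For $\tau<1/d$, every feasible strategy generalizes at a polynomial rate, however it was trained. For $\tau\ge1/d$, some feasible strategy has no polynomial decay on half of the population.

**Comparison with existing works.** The sampling estimates of E et al. (2019) and Theorem 5.1 of Anonymous (n.d.) concern a fixed horizon and a stable mean-field solution. By (2), the constrained mean-field problem under (A1)–(A3) has no admissible strategy, so there is no such solution to approximate. Álvarez-López et al. (2026) construct neural ODEs with nonparametric risk guarantees by increasing the width. Theorem 5.1 gives two-sided estimates in terms of the horizon.

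**Proof sketch.** Part i) combines Lebesgue's covering theorem with the covering radius of the sample. For ii) and iii), we vary the contraction normal to the target in the construction for Theorem 3.1. See Appendices A and C.

## 6 CONCLUSION

A terminal constraint that is infeasible for the population becomes feasible on $N$ samples at an explicit logarithmic horizon. Topology and volume are the only obstructions at leading order, in both continuous and discrete time. The lower bounds apply to every architecture satisfying (A1), whereas the matching constructions need expressive blocks. We have not determined the threshold for a fixed narrow block, the true second-order term, or the full range of violation exponents when $k<2d/3$.

## REFERENCES

G. Alberti, G. Crippa, and A. L. Mazzucato. Exponential self-similar mixing by incompressible flows. *J. Amer. Math. Soc.*, 2019.

A. Álvarez-López, A. Hadj Slimane, and E. Zuazua. Interplay between depth and width for interpolation in neural ODEs. arXiv:2401.09902, 2024.

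A. Álvarez-López, L. Liverani, and E. Zuazua. Constructive interpolation and generalization rates for neural ODEs: a control perspective. arXiv:2606.00469, 2026.

Anonymous. Theoretical understanding of adversarial reinforcement learning via mean-field optimal control. Manuscript, n.d.

R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. In *ICLR*, 2018.

M. Badger and R. Schul. Square packings and rectifiable doubling measures. arXiv preprint, 2023.

M. Bădoiu, K. Dhamdhere, A. Gupta, Y. Rabinovich, H. Räcke, R. Ravi, and A. Sidiropoulos. Approximation algorithms for low-distortion embeddings into low-dimensional spaces. In *SODA*, 2005.

J. Behrmann, W. Grathwohl, R. T. Q. Chen, D. Duvenaud, and J.-H. Jacobsen. Invertible residual networks. In *ICML*, 2019.

J. Cheng, Q. Li, T. Lin, and Z. Shen. Deep learning and the rate of approximation by flows. arXiv:2603.15363, 2026.

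E. Dupont, A. Doucet, and Y. W. Teh. Augmented neural ODEs. In *NeurIPS*, 2019.

W. E, J. Han, and Q. Li. A mean-field optimal control formulation of deep learning. *Res. Math. Sci.*, 2019.

T. M. Elgindi, K. Liss, and J. C. Mattingly. Optimal enhanced dissipation and mixing for a time-periodic, Lipschitz velocity field on $\mathbb T^2$. arXiv:2304.05374, 2023.

M. W. Hirsch. *Differential Topology*. Springer, 1976.

W. Hurewicz and H. Wallman. *Dimension Theory*. Princeton University Press, 1941.

R. L. Jerrard. Lower bounds for generalized Ginzburg–Landau functionals. *SIAM J. Math. Anal.*, 1999.

Q. Liu, Q. Lü, and E. Zuazua. Autonomous flows: exact finite interpolation and uniform approximation obstructions. arXiv:2609.14002, 2026.

R. Lozi. Un attracteur étrange (?) du type attracteur de Hénon. *J. Phys. Colloques*, 1978.

J. Matoušek. Bi-Lipschitz embeddings into low-dimensional Euclidean spaces. *Comment. Math. Univ. Carolin.*, 1990.

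D. Ruiz-Balet and E. Zuazua. Neural ODE control for classification, approximation, and transport. *SIAM Review*, 2023.

E. Sandier. Lower bounds for the energy of unit vector fields and applications. *J. Funct. Anal.*, 1998.

## A APPENDIX: LOWER BOUNDS

In Appendices A–C we rescale time and space so that $\Lambda=B=1$. Closed balls are denoted by $\mathbb B(y,r)$. Put $\ell=N^{-1/d}$ and $m=\lceil C_0\log N\rceil$, with $C_0$ large. The high-probability event in every theorem is the one below.

**Lemma A.1** *With high probability the $U_i$ are distinct, and*

*(a) every point of $Q$ is within $C(\log N/N)^{1/d}$ of some $U_i$;*

*(b) every ball of radius $\ell$ contains at most $m$ of the $U_i$.*

**Proof A.1** Distinctness holds almost surely. For (a), divide $Q$ into cubes whose side is comparable to a large multiple of $(\log N/N)^{1/d}$. Each is empty with probability at most $N^{-3}$.

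For (b), divide $Q$ into cubes of side $1/\lceil N^{1/d}\rceil$. Each contains at least $j$ samples with probability at most $C^j/j!$, and a ball of radius $\ell$ meets boundedly many of them. Union bounds finish the proof. ∎

**Proof A.2 (Proof of Theorems 5.1 i) and 3.1 i))** Let $\psi=\varphi^\theta\circ\iota$. Since $\iota$ is bi-Lipschitz on $Q$, Grönwall's inequality gives
$$ce^{-t_f}|u-u'|\le|\psi(u)-\psi(u')|\le Ce^{t_f}|u-u'|,\qquad u,u'\in Q. \tag{3}$$

*Topology.* Lebesgue's covering theorem (Hurewicz and Wallman, 1941) states that if finitely many closed sets cover $[0,1]^{k+1}$ with multiplicity at most $k+1$, then one of them meets two opposite faces.

The nearest-point projection $\pi$ onto $\mathcal S$ is continuous at distances less than some $r_0>0$ from $\mathcal S$. Suppose that $V(\theta)<r_0$, and restrict $\pi\circ\psi$ to a $(k+1)$-dimensional face of $Q$. Its image is a compact subset of a $k$-manifold. It therefore has finite closed covers of arbitrarily small mesh and multiplicity at most $k+1$.

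Pull these covers back, apply Lebesgue's theorem, and let the mesh tend to zero. By compactness we obtain $u,u'$ with $|u-u'|\ge1$ and $\pi\psi(u)=\pi\psi(u')$. Then (3) gives $2V(\theta)\ge ce^{-t_f}$. If instead $V(\theta)\ge r_0$, the left side of (2) is immediate.

For a feasible strategy, (3) and Lemma A.1(a) give the right side of (2). Comparing the two sides yields
$$t_f\ge\frac1{2d}\log N-C\log\log N.$$

*Volume.* By Lemma A.1(b), greedy selection gives at least $N/m$ points $U_i$ that are $\ell$-separated. Their images under $\psi$ are $ce^{-t_f}\ell$-separated. For a feasible strategy these images lie in $\mathcal S\cap\mathbb B(0,C+t_f)$. The packing bound in a $k$-plane or a compact $k$-manifold gives
$$N/m\le C\big((1+t_f)e^{t_f}N^{1/d}\big)^k. \tag{4}$$
Hence $t_f\ge(1/k-1/d)\log N-C\log\log N$. ∎

## B APPENDIX: GRAPHS THAT FILL THE CUBE

A *Lipschitz flow of duration $T$* is the time-$T$ map of a field that is 1-Lipschitz in space and jointly continuous on each of finitely many time intervals. It is *bounded* if the field is also bounded by 1. Durations add under composition and can be increased by waiting. The product of two Lipschitz flows on orthogonal factors is a Lipschitz flow whose duration is the larger of the two.

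Write points of $\mathbb R^d$ as $(x,z)\in\mathbb R^k\times\mathbb R^q$. Let $\varepsilon>0$ be small, and put $\lambda=\log(1/\varepsilon)$. Call $\Sigma\subset\mathbb R^d$ *$\varepsilon$-filling* if, for every $y\in Q$, the set $\Sigma\cap\mathbb B(y,\sqrt d\,\varepsilon)$ contains a line segment of length at least $2^{-k}\varepsilon$.

For $q\ge k$ we use a finite version of the digit construction of space-filling curves. Compare Badger and Schul (2023).

**Lemma B.1** *If $q\ge k$, there is a map $G:\mathbb R^k\to[0,1]^q$ whose graph is $\varepsilon$-filling and whose Lipschitz constant is at most $C\lambda\varepsilon^{-q/k}$.*

**Proof B.1** Put $\delta_j=2^{-kj}$. Let $J$ be the least index with $\delta:=\delta_J\le\varepsilon$. Take an alphabet of $2^{kq}$ letters, with bijections $\beta$ onto $\{0,\dots,2^q-1\}^k$ and $\gamma$ onto $\{0,\dots,2^k-1\}^q$. Define, for $j=J,\dots,1$,
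$$S_{J+1}=\delta,\qquad s_j=\delta_j+S_{j+1},\qquad S_j=2^qs_j .$$
Then $1\le S_1\le(J+1)2^{(q-k)J}=(J+1)\delta^{1-q/k}$.

For a word $\omega$ of length $J$ and $t\in[0,\delta]$, set
$$x(\omega,t)=\sum_{j=1}^Js_j\beta(\omega_j)+te_1,\qquad z(\omega,t)=\sum_{j=1}^J\delta_j\gamma(\omega_j)+te_1 .$$
By downward induction, the tails from index $j$ on, including $te_1$, lie in $[0,S_j]^k$ and $[0,\delta_{j-1}]^q$ respectively. If two words first differ at $j$, the corresponding points therefore satisfy
$$|x-x'|_\infty\ge s_j-S_{j+1}=\delta_j,\qquad |z-z'|_\infty\le2^k\delta_j .$$
If the words agree, the two distances are equal. Thus $x(\omega,t)\mapsto z(\omega,t)$ is $2^k$-Lipschitz in the sup norms, on a subset of $[0,S_1]^k$.

Repeat this map with period $2S_1$ in each coordinate. Different copies of the domain are at least 1 apart, so the Lipschitz bound persists. Extend each coordinate by McShane's formula and truncate it to $[0,1]$. Call the result $G_0$, and let $G(x)=G_0(2S_1x/\delta)$. Its Lipschitz constant is at most $CS_1/\delta\le C\lambda\varepsilon^{-q/k}$.

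The cubes $z(\omega,0)+[0,\delta]^q$ tile $[0,1]^q$. Hence every cube of the $\delta$-grid in $Q$ contains a segment of the graph of length at least $\delta>2^{-k}\varepsilon$. ∎

For $q<k$, a single steep graph is too slow, and we also stretch and fold inside $\mathbb R^k$. Let $w(t)=\operatorname{dist}(t,2\mathbb Z)$. The map $H$ below is a higher-dimensional relative of the map of Lozi (1978). Invariant cones for sawtooth shears are also used by Elgindi et al. (2023). The point here is that a fold of bounded duration prepares an arbitrarily long linear stretch, so folding takes a vanishing fraction of the time.

**Lemma B.2** *Let $q<k$, $b=\min\{1,(k-q)/q\}$ and $L\ge2$. Put $G(x)=(w(Lx_1),\dots,w(Lx_q))$. There is a Lipschitz flow $\chi$ on $\mathbb R^k$, of duration*
$$T_\chi\le b^{-1}\log_+\frac1{\varepsilon L}+C\sqrt\lambda, \tag{5}$$
*such that the graph of $G\circ\chi$ is $\varepsilon$-filling. Trajectories starting in $[-1,2]^k$ have positions and speeds bounded by $e^{C\sqrt\lambda}$. If $L\ge2/\varepsilon$, one can take $\chi=\mathrm{id}$.*

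**Proof B.2** Put $R=e^{\sqrt\lambda}$ and $a=R^b$. For small $\varepsilon$,
$$4<a\le R,\qquad a^qR^{-(k-q)}\le1. \tag{6}$$
Define $H=D\circ P\circ W$, where
$$W(x)=x+w(x_1)e_{q+1},\qquad Px=(x_2,\dots,x_k,(-1)^{k-1}x_1),\qquad D=\operatorname{diag}(aI_q,R^{-1}I_{k-q}).$$
Let $J\ge0$ be the least integer with $\varepsilon(a/4)^J\ge2/L$, and put $\chi=H^J$.

*Duration.* The shear $W$ is the time-one map of the field $w(x_1)e_{q+1}$. The matrix $P$ lies in $SO(k)$, so it is a Lipschitz flow of duration at most $\pi$. The matrix $D$ is a Lipschitz flow of duration $\log R$, since $b\le1$. Hence
$$T_\chi\le J(\sqrt\lambda+5),\qquad J\le1+\frac{\log_+(2/(\varepsilon L))}{b\sqrt\lambda-\log4}.$$
Since $\log_+(2/(\varepsilon L))\le\lambda$, this gives (5) and $J\le C\sqrt\lambda$.

*Size of trajectories.* By (6), $(DP)^k=\pm a^qR^{-(k-q)}I$ has norm at most 1. Thus every nonnegative power of $DP$ has norm at most $R^k$. From $H(x)=DPx+aw(x_1)e_q$ and $0\le w\le1$ we obtain
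$$|H^j(x)|\le R^k(|x|+jR).$$
During one application of $H$ to a point $y$, the position and the speed are at most $R(|y|+1)$. The bound $e^{C\sqrt\lambda}$ follows.

*Expansion.* A *plaque of side $\rho$* is a set
$$\{(u,Au+v):u\in I\}\subset\mathbb R^q\times\mathbb R^{k-q},$$
where $I$ is an axis-parallel cube of side $\rho$ and $\|A\|_{\infty\to\infty}\le\frac12$. We claim that for each plaque $\Pi$ of side $\rho\le1$ there is a plaque $\Pi'$ of side $a\rho/4$ that $H^{-1}$ maps affinely into $\Pi$.

Choose a subcube of $I$ of side $\rho/2$ on which $w(u_1)$ is affine. Over this subcube $H$ is affine, and it sends a tangent vector $(u,Au)$ to $(aA_1u,R^{-1}A_2u)$, where
$$A_1u=\big(u_2,\dots,u_q,\ \pm u_1+(Au)_1\big),\qquad A_2u=\big((Au)_2,\dots,(Au)_{k-q},\ (-1)^{k-1}u_1\big).$$
The matrix $A_1$ differs from a signed permutation matrix by at most $\frac12$ in the sup operator norm. In that norm, $\|A_1^{-1}\|\le2$ and $\|A_2\|\le1$. The image is therefore an affine graph of slope at most $2/(aR)\le\frac12$, over a set containing a cube of side $a\rho/4$. This proves the claim.

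*Filling.* Fix $(x,z)\in Q$, and start from the plaque $\Pi_0=x+([0,\varepsilon]^q\times\{0\})$. By the minimality of $J$, the side is less than $2/L\le1$ before each of the $J$ steps. The claim thus gives a plaque $\Pi_J$ of side at least $2/L$ that $\chi^{-1}$ maps affinely into $\Pi_0$.

The base of $\Pi_J$ contains a cube of the grid $L^{-1}\mathbb Z^q$. The map $G$ is an affine bijection from the part of $\Pi_J$ over this cube onto $[0,1]^q$. So there is an affine map $\xi:[0,1]^q\to\Pi_0$ with $G(\chi(\xi(z')))=z'$ for all $z'$.

Let $z'$ run through a segment of length $\varepsilon$ in $[0,1]^q$ with endpoint $z$. The points $(\xi(z'),z')$ form a segment of the graph of length at least $\varepsilon$. They lie within $\sqrt{q+1}\,\varepsilon\le\sqrt d\,\varepsilon$ of $(x,z)$. ∎

## C APPENDIX: UPPER BOUNDS

From now on,
$$r=\frac{\ell}{2m},\qquad \varepsilon=\frac{r}{2\sqrt d},\qquad\text{so that}\qquad \lambda=\frac1d\log N+\mathcal O(\log\log N).$$

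Some pairs of samples are as close as about $N^{-2/d}$, and separating them to distance $r$ would take time of order $\log N$. The next lemma avoids this by moving whole clusters. It uses the ball-merging procedure familiar from Sandier (1998) and Jerrard (1999).

**Lemma C.1** *Suppose that the event of Lemma A.1 holds and that $\Sigma$ is $\varepsilon$-filling. There is a bounded Lipschitz flow $\Omega$ on $\mathbb R^d$, of duration at most $C\log m$, with $\Omega(U_i)\in\Sigma$ for all $i$. It moves every point by at most $\ell$, and it is the identity outside a set of volume at most $C/m$.*

**Proof C.1** Start with the balls $\mathbb B(U_i,r)$, each of weight 1. Whenever two balls meet, replace them by one that contains both, adding the radii and the weights. A ball of weight $j$ then has radius $jr$ and contains its $j$ initial balls.

No weight ever exceeds $m$. Otherwise the first ball to exceed it would have radius at most $2mr=\ell$ and contain more than $m$ samples. We end with disjoint balls of radius at most $mr$ and total volume at most $CNm^{d-1}r^d\le C/m$.

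We work in all the balls simultaneously. A sum of 1-Lipschitz fields vanishing outside these disjoint balls is 1-Lipschitz and bounded by 1. Its flow moves points by at most $2mr=\ell$.

Rescale one ball to $\mathbb B(0,1)$, which preserves Lipschitz constants and durations. It contains at most $m$ samples, all in $\mathbb B(0,1-1/m)$. By the filling property at one of these samples, it also contains a segment $I\subset\Sigma\cap\mathbb B(0,1-1/(2m))$ of length at least $c/m$.

We use the following cutoff. Let $u$ be 1-Lipschitz with $|u|\le2s$ on $\mathbb B(y,2s)$. Multiply it by a $1/s$-Lipschitz function with values in $[0,1]$ that equals 1 on $\mathbb B(y,s)$ and 0 outside $\mathbb B(y,2s)$, and divide by 3. The result is 1-Lipschitz. It reproduces, at one third of the speed, all trajectories of $u$ that remain in $\mathbb B(y,s)$.

*Step 1: move inward.* The field $-\min\{|y|,(1-|y|)_+\}\,y/|y|$ is 1-Lipschitz. It brings the samples into $\mathbb B(0,1/4)$ within time $\log m$.

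*Step 2: make the samples collinear.* For a uniformly random unit vector $e$ and any $v\ne0$, we have $\mathbb P(|\langle e,v\rangle|<t|v|)\le Ct$. By a union bound, some $e$ satisfies $|\langle e,v\rangle|\ge t|v|$ for every difference $v$ of two samples, with $t=cm^{-2}$.

Rotate $e$ to $e_1$, and contract the other coordinates by the factor $t$. This takes time $\mathcal O(\log m)$. By piecewise linear interpolation, the samples now lie on the graph of a 1-Lipschitz map $\zeta:\mathbb R\to\mathbb R^{d-1}$ with $|\zeta|\le1/4$. The field $(0,-\zeta(y_1))$ puts them on the first axis in time 1. All these trajectories stay in $\mathbb B(0,1/4)$, so the cutoff applies with $s=1/4$.

*Step 3: move onto $I$.* With the same cutoff, shrink the configuration into $\mathbb B(0,s_0)$, where $s_0=\min\{|I|/2,\,1/(8m)\}$, and rotate it to be parallel to $I$. This again takes time $\mathcal O(\log m)$.

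Now translate this small ball along a radius of $\mathbb B(0,1)$ until its center is the midpoint of $I$. When the center is at $y$, put $\delta=1-|y|\ge1/(2m)$. The cutoff with $s=\delta/2$ permits any translation of length at most $\delta/4$ in bounded time, since $s_0\le\delta/4$. Each full step replaces $\delta$ by $3\delta/4$, so $\mathcal O(\log m)$ steps suffice. ∎

The passage to a full architecture uses a standard Brouwer correction. Compare Liu et al. (2026).

**Lemma C.2** *Let $f$ be full, let $\varphi$ be a bounded Lipschitz flow on $\mathbb R^n$ of duration at most $t_f-1$, and let $\eta>0$. Some piecewise constant strategy on $[0,t_f]$ satisfies $\varphi^\theta(x_i)=\varphi(x_i)$ for all $i$, and $|\varphi^\theta-\varphi|\le\eta$ on $\operatorname{supp}\mu$.*

**Proof C.2** Put $y_i=\varphi(x_i)$ and $Y=(y_i)\in\mathbb R^{nN}$. Choose $\rho\le\min\{1,\eta\}$ so that the balls $\mathbb B(y_i,2\rho)$ are disjoint. There are fields $u_{ij}\in\mathcal F(1,1)$ equal to $\rho e_j$ on $\mathbb B(y_i,\rho)$ and to zero outside $\mathbb B(y_i,2\rho)$. Choose fields $f^\pm_{ij}$ of the architecture within $\rho/(2nN)$ of $\pm u_{ij}$ on all these balls.

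Let $\tau=\rho/(2nN)$. For $s\in[-1,1]^{nN}$, run the fields $f_{ij}^\pm$ in a fixed order, for times $\tau(1\pm s_{ij})/2$. The total time is always $\rho/2$.

Start from a configuration $Z$ with $|Z-Y|_\infty\le\rho\tau/2$. The $i$-th point stays in $\mathbb B(y_i,\rho)$, so the final configuration is $Z+\rho\tau s+E(s)$, with $E$ continuous and $|E|_\infty\le\rho\tau/2$. The map
$$s\mapsto\frac{Y-Z-E(s)}{\rho\tau}$$
sends $[-1,1]^{nN}$ into itself and has a fixed point by Brouwer's theorem. For this $s$, the final configuration is $Y$.

On $[0,t_f-\rho/2]$, approximate the field generating $\varphi$, extended by zero in time, by a piecewise constant strategy. By fullness and Grönwall's inequality, the error in the flow on $\operatorname{supp}\mu$ can be made at most $\rho\tau/2$. Append the correction above, which moves every point by at most $\rho/2$. The total error is at most $\rho\le\eta$. ∎

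**Proof C.3 (Proof of Theorems 3.1 ii) and 5.1 ii), iii))**

*Reduction to flat data and a flat target.* The disc theorem (Hirsch, 1976, Chapter 8, Theorem 3.1) states that two smooth embeddings of a closed $j$-disc in $\mathbb R^n$, equally oriented if $j=n$, differ by a compactly supported smooth ambient isotopy. After slowing down, such an isotopy is a bounded Lipschitz flow.

Reflecting $Q$ if necessary, we obtain two bounded Lipschitz flows of duration at most $C$. The first satisfies $\Psi_0(\iota(u))=(u,0)$ for $u\in Q$. The second, $\Psi_1$, maps the unit disc of $\mathbb R^k\times\{0\}$ into $\mathcal S$. Near the origin, $\Psi_1^{-1}(\mathcal S)$ coincides with $\mathbb R^k\times\{0\}$. Since $\Psi_1$ is bi-Lipschitz, there is $\rho_0>0$ such that
$$c|z|\le\operatorname{dist}(\Psi_1(x,z,0),\mathcal S)\le C|z|\qquad\text{for }|(x,z)|\le\rho_0. \tag{7}$$
Fields $u$ on $\mathbb R^d$ are extended to $\mathbb R^n$ by $(y,y')\mapsto(u(y),0)$.

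*Flattening the graph.* Take $(\chi,G)$ from Lemma B.2 if $q<k$, and from Lemma B.1 with $\chi=\mathrm{id}$ and $T_\chi=0$ if $q\ge k$. In both cases let $L\ge2$ be the stated bound for the Lipschitz constant of $G$. For $0<h_0\le1/L$, put
$$\Gamma(x,z)=\big(\chi(x),\ h_0\,[z-G(\chi(x))]\big).$$
To generate $\Gamma$, run $\chi$ and the contraction $z\mapsto h_0z$ simultaneously. Then run the 1-Lipschitz field $(0,-h_0G(x))$ for time 1. Thus $\Gamma$ is a Lipschitz flow of duration $\max\{T_\chi,\log(1/h_0)\}+1$. It sends the graph of $G\circ\chi$ into $\{z=0\}$.

*Enforcing the speed bound.* Choose $M=e^{C\sqrt{\log N}}$ so large that the trajectories of this flow starting in $[-1,2]^d$ have speed at most $M$ and norm at most $\rho_0M$. Let $u_t$ be its field, and let $\operatorname{pr}$ be the nearest-point projection onto the unit ball, which is 1-Lipschitz.

The fields $\operatorname{pr}(u_t(My)/M)$ are 1-Lipschitz and bounded by 1. They carry $y/M$ to $\Gamma(y)/M$ for $y\in[-1,2]^d$. The preliminary map $y\mapsto y/M$ is achieved on this cube in time $\log M+C$, by using first $\operatorname{pr}(-y/(2\sqrt d))$ and then $\operatorname{pr}(-y)$.

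*The complete flow.* Let $\Omega$ be given by Lemma C.1 for the graph of $G\circ\chi$. Then $\Omega(Q)\subset[-1,2]^d$. On $\operatorname{supp}\mu$, the map
$$\varphi=\Psi_1\circ(M^{-1}\Gamma)\circ\Omega\circ\Psi_0$$
agrees with a bounded Lipschitz flow, and it sends every sample into $\mathcal S$. By (7), its violation is at most $Ch_0/M$.

A fresh point $U=(x,z)$ is fixed by $\Omega$ with probability at least $1-C/m$. By Fubini's theorem, $|z-G(\chi(x))|\ge c$ with probability at least $3/4$, for a small constant $c$. So (7) shows that its final distance to $\mathcal S$ is at least $ch_0/M$ with probability at least $1/2$.

Apply Lemma C.2 with $\eta$ a small multiple of $h_0/M$. Whenever
$$t_f\ge\max\{T_\chi,\log(1/h_0)\}+C_1\sqrt{\log N}, \tag{8}$$
we obtain a piecewise constant feasible strategy with
$$V(\theta)\le Ch_0/M,\qquad \mu\{x:\operatorname{dist}(\varphi^\theta(x),\mathcal S)\ge ch_0/M\}\ge\tfrac12. \tag{9}$$
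The constants here, including $C_1$, are independent of $L$ and $h_0$.

*Choice of parameters.* Note that $\kappa d=\max\{1/2,\,q/k\}$. If $q\ge k$, Lemma B.1 gives $\log L\le\kappa d\lambda+C\log\lambda$. If $q<k$, choose $L=\varepsilon^{-\kappa d}$. We have
$$b^{-1}(1-\kappa d)=\kappa d,$$
as one checks separately for $2q\le k$ and for $2q>k$. Then (5) gives $T_\chi\le\kappa d\lambda+C\sqrt\lambda$. In all cases,
$$\max\{T_\chi,\log L\}\le\kappa\log N+C_2\sqrt{\log N}.$$
For $t_f\ge\kappa\log N+(C_1+C_2)\sqrt{\log N}$, take $h_0=\exp(-t_f+C_1\sqrt{\log N})$. Then $h_0\le1/L$ and (8) holds. By (9), this proves Theorems 3.1 ii) and 5.1 ii).

Finally, $k\ge2d/3$ means $2q\le k$, so $b=1$. Given $h$ as in Theorem 5.1 iii), choose $L=2/h$ and $h_0=h/2$. By (5) and the assumed range of $h$,
$$\max\{T_\chi,\log(1/h_0)\}\le\max\{\log(hN^{1/d}),\log(1/h)\}+C\sqrt{\log N}\le t_f-\Delta+C\sqrt{\log N}.$$
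If the constant in $\Delta$ is large, then (8) holds and (9) gives the conclusion. ∎

## D APPENDIX: OTHER DYNAMICS

**Proof D.1 (Proof of Theorem 4.1)** Normalize $\Lambda=1$. The topological argument in Proof A.2 does not use the speed bound. In the volume argument, (3) shows that the image of the data has diameter at most $Ce^{t_f}$. So (4) becomes $N/m\le C(e^{2t_f}N^{1/d})^k$. These two arguments give the lower bound.

For the upper bound, use Lemma B.1 if $q\ge k$, and Lemma B.2 with $L=2/\varepsilon$ if $q<k$. We obtain an $L$-Lipschitz map $G$ with $\varepsilon$-filling graph, where
$$\log L\le\max\{1,q/k\}\lambda+C\log\lambda .$$
Apply $\Psi_0$ and Lemma C.1 to put the samples on this graph. Next apply $(x,z)\mapsto(\sqrt L\,x,\ z/\sqrt L)$, which takes time $\frac12\log L$. The 1-Lipschitz field $(0,-G(x/\sqrt L)/\sqrt L)$ then puts the samples in $\{z=0\}$ in time 1. A rigid motion, of bounded duration, takes this plane to $\mathcal S$. The total time is at most $\kappa_\infty\log N+C\log\log N$.

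The Brouwer correction in Proof C.2 transfers the sample endpoints to a full architecture. For this purpose the correcting fields need only be bounded on the balls around the $y_i$. Their speed there is at most $2\rho\le1$ if we choose $\rho\le1/2$. ∎

**Proof D.2 (Proof of Theorem 4.2)** Rescale space so that $B=1$. A network with $K$ layers multiplies distances by a factor between $e^{-\alpha_-K}$ and $e^{\alpha_+K}$, and moves points by at most $K$. Using these bounds in Proof A.2 gives
$$(\alpha_++\alpha_-)K\ge\frac1d\log N-C\log\log N,\qquad \alpha_-K\ge\Big(\frac1k-\frac1d\Big)\log N-C\log\log N.$$

For the upper bound we use two facts.

- A Lipschitz flow of duration $T$ is a composition of $\lceil T/\alpha_+\rceil$ layers with $\Lambda$-Lipschitz residuals. Indeed, over a time interval of length $t$, the flow minus the identity is $(e^t-1)$-Lipschitz. If the flow is bounded, these residuals are bounded by $\alpha_+<1$.
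- For an integer $\nu\ge1$, a diagonal map with entries in $[e^{-\alpha_-\nu},e^{\alpha_+\nu}]$ is a composition of $\nu$ linear layers with $\Lambda$-Lipschitz residuals.

If $q\ge k$, the contraction $z\mapsto z/L$ takes $\lceil\log L/\alpha_-\rceil\le\kappa_\Lambda d\lambda+C\log\lambda$ layers, with $L$ from Lemma B.1.

If $q<k$, carry out Proof B.2 with
$$\nu=\lceil\sqrt\lambda\rceil,\qquad b=\min\Big\{\alpha_+,\ \frac{k-q}q\,\alpha_-\Big\},\qquad R=e^{\alpha_-\nu},\qquad a=e^{b\nu}.$$
Since $\alpha_+\le\alpha_-$, condition (6) holds, so the size, expansion and filling arguments are unchanged. Each application of $H$ takes at most $\nu+C$ layers. Hence $\chi$ takes at most $b^{-1}\log_+(1/(\varepsilon L))+C\sqrt\lambda$ layers.

Choose $\log L=\alpha_-\lambda/(b+\alpha_-)$. Then $\chi$ and $z\mapsto z/L$, run simultaneously, take at most
$$\frac{\lambda}{b+\alpha_-}+C\sqrt\lambda=\kappa_\Lambda d\lambda+C\sqrt\lambda$$
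layers.

Now assemble the map of Proof C.3 with $h_0=1/L$. Replace each residual $u$ of $\Gamma$ by $\operatorname{pr}(u(M\,\cdot)/M)$, with $M=e^{C\sqrt{\log N}}$ large enough that the projection is inactive along the trajectories of the samples. All remaining parts are bounded Lipschitz flows of total duration $\mathcal O(\sqrt{\log N})$, so they take $\mathcal O(\sqrt{\log N})$ layers. Identity layers bring the depth up to any larger $K$. ∎
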